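\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rek}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gep}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[How Close Can Order Statistics Come to Benford's Law?]
{How Close Can Differences of Order Statistics Come to Benford's Law?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a base $B>1$ and sort $N$ independent observations from a density $f$. The
digits of the differences between adjacent values are known to be close to
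Benford's Law base $10$. Miller and Nigrini gave a sufficient condition for
convergence to Benford's Law itself, but no example. We show that such
convergence occurs for a compactly supported Lipschitz density, and for no
density that is differentiable on the whole line. Our main result measures this
obstruction. Among densities that are differentiable on $\R$, vanish outside
$[0,1]$ and have a $K$-Lipschitz derivative, the infimum of the limiting
discrepancy from Benford's Law is
\[
\exp\left(-\left(\frac{\pi^2\log B}{2\Lambda^2(B-1)^3}+o(1)\right)K\right)
\qquad (K\to\infty),
\]
where $\Lambda\in(1.58,2]$ is the norm of an explicit integral operator. The
same rate is attained by infinitely differentiable, symmetric, unimodal
densities. We also solve the extremal problem under convexity assumptions. For
$a>0$, among densities supported on an interval on which $f^{-1/(a+1)}$ is
convex, the Pareto density with exponent $a$ has the smallest limiting
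discrepancy. Among log-concave densities the exponential does, and base $10$
every log-concave density has limiting discrepancy between $.0124$ and $.0367$.
\end{abstract}

\maketitle

\section{Introduction}

Benford's Law \cite{Ben} describes a bias towards small leading digits which is
found in many data sets. Write a positive number as $sB^k$ with $k\in\Z$ and
mantissa $s\in[1,B)$. A positive random variable is \textbf{Benford base $B$}
if its mantissa is at most $s$ with probability $\log_B s$ for each
$s\in[1,B)$, or equivalently if its base $B$ logarithm is uniform modulo $1$.
See \cite{BH} for the history and the general theory.

Miller and Nigrini \cite{MN} found that sorting a sample and taking adjacent
differences produces digits which are nearly Benford, with little regard to the
distribution sampled. This is the basis of their second-order test of data
integrity \cite{NM}. The reason is that the differences are locally
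exponential, and the exponential distribution is nearly Benford base $10$
\cite{EL}. As the local scale varies across the sample, the deviations are
shifted relative to one another and partly cancel. Theorem 1.5 of \cite{MN}
gives a condition, for compactly supported densities with two bounded
derivatives, under which they cancel completely. Remark 1.6 there records that
no example is known, and the condition is shown to fail for the Pareto
distribution.

We determine how much cancellation is possible. The answer depends on the
regularity and on the shape of the density, and for each we prove a lower bound
and construct or identify densities which match it.

Earlier quantitative work concerns the digits of a single random variable. The
exponential distribution is treated in \cite{EL,MN}. D\"umbgen and Leuenberger
\cite{DL} give upper bounds for the deviation from Benford's Law in terms of
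the smoothness of the density of the logarithm, and Berger and Twelves
\cite{BT} find the least deviation among uniform distributions. We know of no
earlier sharp lower bound for differences of order statistics over a
nonparametric class. In our problem smoothness plays the opposite role to the
one it has in \cite{DL}: it is what keeps the digits away from Benford's Law.

\subsection{Definitions}

Throughout, $B>1$ is fixed, $\ell=\log B$, $\T=\R/\Z$ and $e(x)=e^{2\pi ix}$.
We identify functions on $\T$ with functions of period $1$, and write $\int P$
for $\int_0^1P(\theta)\,d\theta$. For a finite measure $\mu$ on $\T$ we put
$\widehat\mu(m)=\int e(m\theta)\,d\mu(\theta)$. The discrepancy (or Kuiper
distance from the uniform distribution) of a probability measure is
\begin{equation}
\disc(\mu)\ =\ \sup_I\big|\mu(I)-|I|\big|,
\end{equation}
the supremum being over all arcs $I\subset\T$. It is invariant under rotations,
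and it does not increase under convolution with a probability measure.

\begin{defi}[Limiting Discrepancy]
Let $X$ have density $f$, and let $\zeta$ be an independent standard
exponential random variable. Let $\mu_f$ be the distribution of
$\log_B(\zeta/f(X))\bmod 1$. We set $\Delta_B(f)=\disc(\mu_f)$.
\end{defi}

Translating or dilating $X$ does not change $\Delta_B(f)$. The name is
justified by the next theorem, on which the rest of the paper builds.

\begin{thm}\label{thm:limit}
Let $X_1,X_2,\dots$ be independent with density $f$, and let
$X_{1:N}\le\dots\le X_{N:N}$ be the first $N$ of them in increasing order. With
probability $1$, the discrepancy of the empirical distribution of
\begin{equation}
\log_B(X_{i+1:N}-X_{i:N})\bmod 1,\qquad 1\le i\le N-1,
\end{equation}
tends to $\Delta_B(f)$ as $N\to\infty$. Moreover, $\Delta_B(f)=0$ if and only
if $f(X)$ is Benford base $B$.
\end{thm}

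The description of spacings as a mixture of exponentials is classical (see
\cite{Py}), and the link with the digits of $f(X)$ is the idea behind Theorem
1.5 of \cite{MN}. We make no claim of novelty for Theorem \ref{thm:limit}, but
include a short proof since we need it for arbitrary densities.

\subsection{Results for Differences of Order Statistics}

We begin with the question of exact Benford behavior.

\begin{thm}[Exact Benford Behavior]\label{thm:exact}\
\begin{enumerate}
\item The density $1/(x\log B)$ on $[1,B]$ has $\Delta_B(f)=0$. So does a
compactly supported, symmetric, unimodal density which is Lipschitz on $\R$.
\item If $f'(x_0)=0<f(x_0)$ at some point $x_0$, then $\Delta_B(f)>0$. In
particular, $\Delta_B(f)>0$ for every density which is differentiable on all of
$\R$.
\end{enumerate}
\end{thm}

Thus the conclusion of Theorem 1.5 of \cite{MN} can hold if smoothness is
required only on the support, and never holds if it is required on the whole
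line. In the second case it remains to find how small the deviation can be in
terms of the bound on the second derivative. For $g\in L^2[0,1]$ put
\begin{equation}\label{eq:Lambda}
G(x)=\int_0^1g(t)e(tx)\,dt,\qquad
Q(g)=\int_0^\infty\frac{|G(x)|^2}{\sqrt x}\,dx,\qquad
\Lambda=\sup_{\|g\|_2=1}Q(g).
\end{equation}
Equivalently, $\Lambda$ is the norm of the operator on $L^2[0,1]$ with kernel
$(1+i\sgn(s-t))/(2\sqrt{|s-t|})$. We have $1.58<\Lambda\le2$; see Remark
\ref{rek:Lambda}. The following is our main result.

\begin{thm}[Least Deviation for Smooth Densities]\label{thm:smooth}
Let $\mathcal F_K$ be the set of densities which are differentiable on $\R$,
vanish outside $[0,1]$, and satisfy $|f'(x)-f'(y)|\le K|x-y|$ for all
$x,y\in\R$. Then, as $K\to\infty$,
\begin{equation}\label{eq:main}
\inf_{f\in\mathcal F_K}\Delta_B(f)\ =\ e^{-(c_B+o(1))K},
\qquad c_B\ =\ \frac{\pi^2\log B}{2\Lambda^2(B-1)^3}.
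\end{equation}
Let $\mathcal G_K$ be the set of bounded densities, with arbitrary support,
which are differentiable on $\R$ and whose derivative has Lipschitz constant at
most $K(\sup f)^3$. Then
\begin{equation}\label{eq:scalefree}
\inf_{f\in\mathcal G_K}\Delta_B(f)\ =\ e^{-(\kappa_B+o(1))K},
\qquad \kappa_B\ =\ \frac{\pi^2}{2\Lambda^2\log^2B}.
\end{equation}
Both formulas remain true if $f$ is also required to be infinitely
differentiable, compactly supported, symmetric and unimodal.
\end{thm}

The lower bound comes from the peak of $f$. A smooth peak puts a one-sided
inverse square root spike into the distribution of $-\log_Bf(X)\bmod1$. The
rest of the mass can hide this spike from a number of Fourier coefficients
proportional to $K$, and from no more. For the upper bound we hide it from
asymptotically as many as possible, by adding a staircase of carefully chosen
flat pieces to the tails of the density.

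The densities so constructed do not resemble those used in practice. For the
usual families there is a fixed gap, which is governed by the convexity classes
of Borell \cite{Bo}. For $0<a<\infty$, let $\mathcal C_a$ consist of the
densities which are positive on an open interval, vanish elsewhere, and have
$f^{-1/(a+1)}$ convex on that interval. It contains Student's distribution with
$a$ degrees of freedom, and the Pareto density $p_a(x)=ax^{-a-1}$, $x>1$. Let
$\mathcal C_\infty$ be the class of log-concave densities, and let
$p_\infty(x)=e^{-x}$, $x>0$. Let $u$ be the uniform density on $(0,1)$.

\begin{thm}[Pareto Distributions are Extremal]\label{thm:pareto}
Let $0<a\le\infty$ and $\beta=a/(a+1)$, with $\beta=1$ if $a=\infty$. If $X$
has density $f\in\mathcal C_a$, then $f$ is bounded, and there is a random
variable $Z\ge0$, independent of $X$, such that
\begin{equation}\label{eq:factor}
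\log\frac{\sup f}{f(X)}+Z\quad\text{is exponentially distributed with mean }
1/\beta.
\end{equation}
Consequently, in every base,
\begin{equation}\label{eq:sandwich}
0\ <\ \Delta_B(p_a)\ \le\ \Delta_B(f)\ \le\ \Delta_B(u).
\end{equation}
\end{thm}

Both bounds are attained, as $p_a$ and $u$ belong to $\mathcal C_a$. The
restriction $a>0$ is necessary, because the first density in Theorem
\ref{thm:exact} has $1/f$ convex.

\begin{cor}\label{cor:ten}
Every log-concave density satisfies $.0124<\Delta_{10}(f)<.0367$.
\end{cor}

\begin{rek}
The corollary covers the normal, logistic, Laplace and Gumbel distributions,
and the Gamma and Weibull distributions with shape at least $1$. For any of
these, a test which takes Benford's Law as the exact distribution of the
mantissas of the differences, and rejects when the discrepancy exceeds a
threshold tending to zero, will eventually reject genuine data.
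\end{rek}

\begin{rek}
The Pareto distribution is the main example of failure in \cite{MN}, where its
behavior is described as oscillating between Benford and a sum of shifted
exponential behaviors. By Theorems \ref{thm:limit} and \ref{thm:pareto} the
discrepancy has a positive limit, so Benford's Law is not approached along any
subsequence. Asymptotically the only oscillation is a rotation by $\log_BN$. On
the other hand, no density in the same convexity class does better.
\end{rek}

\begin{rek}
The closest result to \eqref{eq:factor} that we know is due to Fradelizi, Li
and Madiman \cite{FLM}. They show, in every dimension, that Pareto
distributions are extremal for the variance and for real exponential moments of
the centered variable $-\log f(X)$. Digits depend instead on imaginary moments,
and \eqref{eq:factor} controls these in dimension one. Our proof uses the
standard relation between the L\'evy measure of a subordinator and its
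potential measure (see Chapter III of \cite{Ber}), in its analytic form.
\end{rek}

We prove Theorems \ref{thm:exact} and \ref{thm:pareto} in \S\ref{sec:shape},
and Theorem \ref{thm:smooth} in \S\ref{sec:smooth}. Appendix \ref{app:limit}
contains the proof of Theorem \ref{thm:limit}, and Appendix \ref{app:trig} the
lemmas on trigonometric polynomials which are used in the construction.

\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:pareto}}
\label{sec:shape}

For a non-negative integrable function $f$, define a measure $\nu_f$ on $\T$ by
\begin{equation}
\int\varphi\,d\nu_f\ =\ \int_{\{f>0\}}\varphi(-\log_Bf(x))\,f(x)\,dx.
\end{equation}
If $f$ is a density, $\nu_f$ is the distribution of $-\log_Bf(X)\bmod1$. Thus
$\mu_f=\mu_u*\nu_f$, and
\begin{equation}\label{eq:product}
\widehat{\mu_f}(m)\ =\ \gamma_m\,\widehat{\nu_f}(m),\qquad
\gamma_m\ =\ \E\,\zeta^{2\pi im/\ell}\ =\ \Gamma\left(1+\frac{2\pi im}{\ell}\right).
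\end{equation}
As in \cite{EL,MN}, we use $|\Gamma(1+ix)|^2=\pi x/\sinh(\pi x)$. It shows that
$|\gamma_m|$ is positive and decreasing for $m\ge1$, and that as $M\to\infty$
both
\begin{equation}\label{eq:gamma}
|\gamma_M|\quad\text{and}\quad\sum_{m\ge M}|\gamma_m|\quad\text{are}\quad
\exp\left(-\frac{\pi^2M}{\ell}+O(\log M)\right).
\end{equation}
For every $m\ge1$ we have
\begin{equation}\label{eq:disc}
\frac{|\widehat{\mu_f}(m)|}{\pi m}\ \le\ \Delta_B(f)\ \le\
\frac2\pi\sum_{n\ge1}\frac{|\widehat{\mu_f}(n)|}{n}.
\end{equation}
The upper bound follows by integrating the Fourier series of $\mu_f$ over an
arc. For the lower bound, note that $\mu_f([0,\theta])-\theta$ stays within
$\Delta_B(f)/2$ of a constant, and integrate by parts.

We build densities by prescribing their slope at each height. Let $w\ge0$ be a
bounded Borel function on $(0,1)$ with $w^{-1/2}$ integrable. Put
$x(v)=\int_v^1(2w(t))^{-1/2}dt$, and define a symmetric unimodal function $f_w$
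by
\begin{equation}\label{eq:fw}
f_w(\pm x(v))=v\quad(0\le v\le1),\qquad f_w(x)=0\quad(|x|\ge x(0)).
\end{equation}
Then $|f_w'|=\sqrt{2w(f_w)}$ almost everywhere on the support. Substituting
$v=B^{-\theta}$ gives
\begin{equation}\label{eq:rho}
\int\varphi\,d\nu_{f_w}=\int_0^\infty\varphi(\theta)\rho(\theta)\,d\theta,
\qquad 2x(0)=\int_0^\infty B^\theta\rho(\theta)\,d\theta,
\qquad\text{where }\ \rho(\theta)=\frac{\sqrt2\,\ell v^2}{\sqrt{w(v)}}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
If $f(x)=1/(x\ell)$ on $[1,B]$, then $-\log_Bf(X)=\log_BX+\log_B\ell$ is
uniform modulo $1$, so $\Delta_B(f)=0$.

For the Lipschitz example let $b_k=(1-B^{-2})B^{-2k}$ for $k\ge0$, and take
$w(v)=2\ell^2v^4/b_k^2$ for $B^{-k-1}<v\le B^{-k}$. As $w$ lies between two
positive constants, $f_w$ is Lipschitz and compactly supported. We have
$\rho=b_k$ on $[k,k+1)$ and $\sum b_k=1$. Hence $\nu_{f_w}$ is Lebesgue
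measure, so $f_w$ is a density with $\Delta_B(f_w)=0$.

Now suppose $f'(x_0)=0<f(x_0)$. As $t\to0$, the event $|X-x_0|\le t$ has
probability $(2f(x_0)+o(1))t$, and on it $-\log_Bf(X)$ lies in an interval of
length $o(t)$. Thus $\nu_f$ is not Lebesgue measure, and $\Delta_B(f)>0$ by
Theorem \ref{thm:limit}. Finally, a density has lower limit $0$ at both
$+\infty$ and $-\infty$. If it is differentiable on $\R$, it therefore has a
positive local maximum, which serves as $x_0$.
\end{proof}

\begin{rek}
The first example is very accurate at finite sample sizes too. Write
$X_i=B^{U_i}$ with $U_i$ uniform on $[0,1)$, and adjoin the extra difference
$BX_{1:N}-X_{N:N}$. The difference starting at $X_i$ is $X_i(B^{t_i}-1)$, where
$t_i$ is the gap following $U_i$ on the circle. Since $t_i$ is independent of
$U_i$, this is exactly Benford for every $N\ge2$. So the expected proportion of
the $N-1$ ordinary differences with mantissa in a given interval is within
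$1/(N-1)$ of the Benford value.
\end{rek}

\begin{proof}[Proof of Theorem \ref{thm:pareto}]
We first check that $f$ is bounded. A log-concave density has $f^{-1/2}$
convex, so for this step we may assume $a<\infty$. If $f$ were unbounded, the
positive convex function $f^{-1/(a+1)}$ would tend to $0$ at an endpoint of its
interval. At an infinite endpoint this makes $f$ tend to infinity. At a finite
endpoint $x_0$, convexity gives $f(x)\ge c|x-x_0|^{-a-1}$ nearby, with $c>0$.
Both contradict integrability. After a dilation we may assume $\sup f=1$.

Let $Y=-\log f(X)$ and $\alpha=1-\beta$. Put $\psi(y)=(e^{\alpha y}-1)/\alpha$,
or $\psi(y)=y$ if $\alpha=0$. The function $\psi(-\log f)$ is convex with
infimum $0$. Hence the length $\omega(t)$ of the interval
$\{x:\psi(-\log f(x))<t\}$ is a finite, non-decreasing, concave function of
$t>0$. As $f=e^{-y}$ where $-\log f=y$, and $\psi'(y)=e^{\alpha y}$, the
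distribution of $Y$ is
\begin{equation}
b\,\delta_0+e^{-\beta y}k(y)\,dy,\qquad b=\omega(0+),\quad k(y)=\omega'(\psi(y)).
\end{equation}
Here $\omega'$ is the right derivative, so $k$ is non-negative, non-increasing
and integrable near $0$. Write $k(y)=k(\infty)+\Pi((y,\infty))$ with $\Pi$ a
measure on $(0,\infty)$. For $z>0$ let
\begin{equation}
\Phi(z)\ =\ bz+z\int_0^\infty e^{-zy}k(y)\,dy
\ =\ bz+k(\infty)+\int_0^\infty(1-e^{-zt})\,\Pi(dt).
\end{equation}
The first expression shows that $\E e^{-sY}=\Phi(\beta+s)/(\beta+s)$ for
$s\ge0$, and in particular $\Phi(\beta)=\beta$. The second shows that the
positive function $\Phi$ has a completely monotone derivative.

The reciprocal of a positive function with completely monotone derivative is
completely monotone, and a completely monotone function on $(0,\infty)$ with
limit $1$ at $0$ is the Laplace transform of a probability measure on
$[0,\infty)$ (see \S XIII.4 of \cite{Fe}). Hence
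$\beta/\Phi(\beta+s)=\E e^{-sZ}$ for some $Z\ge0$. Taking $Z$ independent of
$X$ gives $\E e^{-s(Y+Z)}=\beta/(\beta+s)$, which is \eqref{eq:factor}.

For $f=p_a$, the variable $\log(\sup f/f(X))$ is itself exponential with mean
$1/\beta$. Therefore $\mu_{p_a}$ is a rotation of the convolution of $\mu_f$
with the distribution of $Z/\ell\bmod1$, and $\Delta_B(p_a)\le\Delta_B(f)$. In
the same way $\mu_f=\mu_u*\nu_f$ gives $\Delta_B(f)\le\Delta_B(u)$. Finally,
\begin{equation}\label{eq:paretocoeff}
|\widehat{\mu_{p_a}}(m)|\ =\ \frac{|\gamma_m|}{\sqrt{1+(2\pi m/(\beta\ell))^2}}\ >\ 0,
\end{equation}
so $\Delta_B(p_a)>0$ by \eqref{eq:disc}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ten}]
Base $10$ we have $|\gamma_1|\approx.0569573$, $|\gamma_2|\approx.0011080$ and
$\sum_{m\ge3}|\gamma_m|<2\cdot10^{-5}$. Thus \eqref{eq:disc} gives
$\Delta_{10}(u)<.0367$. By \eqref{eq:paretocoeff},
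$|\widehat{\mu_{p_\infty}}(1)|>.019598$ and
$|\widehat{\mu_{p_\infty}}(2)|<.0002$. Integrating the Fourier series over the
half circle on which its first harmonic is positive, we find
\[
\Delta_{10}(p_\infty)\ \ge\
\frac2\pi\left(.019598-\frac{.0002}{2}-\frac{2\cdot10^{-5}}{3}\right)\ >\ .0124.
\]
Now apply \eqref{eq:sandwich}.
\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}\label{sec:smooth}

We first work with densities of height about $1$, and rescale at the end. Let
$\cP_M$ be the space of real trigonometric polynomials on $\T$ of degree less
than $M$. Note that $Q$ is a bounded quadratic form. Indeed, if $\|g\|_2=1$
then $|G|^2\le1$ and $\int_\R|G|^2=1$, so $Q(g)\le\int_0^1x^{-1/2}dx=2$.

\subsection{The lower bound}

\begin{prop}\label{prop:lower}
Let $f$ be a differentiable density on $\R$ with $\sup f=1$ whose derivative is
$K$-Lipschitz. Then $\Delta_B(f)\ge e^{-(\kappa_B+o(1))K}$ as $K\to\infty$,
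uniformly in $f$.
\end{prop}

\begin{proof}
For all $x$ and $t$ we have $1\ge f(x+t)\ge f(x)+tf'(x)-Kt^2/2$. The choice
$t=f'(x)/K$ gives Glaeser's inequality \cite{Gl}
\begin{equation}\label{eq:glaeser}
f'(x)^2\ \le\ 2K(1-f(x)).
\end{equation}
In particular $f$ is Lipschitz. Being integrable, it tends to $0$ at
$\pm\infty$, and so takes each value in $(0,1)$ at least twice. Let $P\ge0$ be
a continuous function on $\T$. By \eqref{eq:glaeser} and the change of
variables $v=f(x)$,
\begin{align}
\int P\,d\nu_f\ &\ge\ \int_{\{0<f<1\}}P(-\log_Bf)\,
\frac{f\,|f'|}{\sqrt{2K(1-f)}}\,dx
\ \ge\ 2\int_0^1\frac{P(-\log_Bv)\,v}{\sqrt{2K(1-v)}}\,dv\nonumber\\
&\ge\ \sqrt{\frac{2\ell}{K}}\int_0^\infty
P(\theta)\,\frac{B^{-2\theta}}{\sqrt\theta}\,d\theta.\label{eq:spike}
\end{align}
In the last step we put $v=B^{-\theta}$ and used $1-v\le\ell\theta$.

Fix $\eta>0$ and a continuous $g$ with $\|g\|_2=1$ and
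$Q(g)\ge\Lambda/(1+\eta)$. Take
\begin{equation}
M=\left\lceil\frac{(1+\eta)^4K}{2\ell\Lambda^2}\right\rceil,\qquad
P(\theta)=\frac1M\left|\sum_{j=0}^{M-1}g(j/M)e(j\theta)\right|^2\in\cP_M.
\end{equation}
By convergence of Riemann sums, $\int P\to1$ and $P(x/M)/M\to|G(x)|^2$ for each
$x$. We substitute $\theta=x/M$ in \eqref{eq:spike} and apply Fatou's lemma,
obtaining
\begin{equation}
\int P\,d\nu_f\ \ge\ \sqrt{\frac{2\ell M}{K}}\,\big(Q(g)-o(1)\big)\ \ge\ 1+\eta-o(1).
\end{equation}
The error term does not depend on $f$. On the other hand, as $P\ge0$, each of
its Fourier coefficients is at most $\int P$ in absolute value. Thus
\begin{equation}
\int P\,d\nu_f\ \le\ \left(1+2\sum_{m=1}^{M-1}|\widehat{\nu_f}(m)|\right)\int P.
\end{equation}
For large $K$ it follows that $|\widehat{\nu_f}(m)|\ge\eta/(4M)$ for some
$1\le m<M$. By \eqref{eq:product}, \eqref{eq:gamma} and \eqref{eq:disc},
\[
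\Delta_B(f)\ \ge\ \frac{\eta\,|\gamma_M|}{4\pi M^2}
\ =\ \exp\big(-(1+\eta)^4\kappa_BK+O_\eta(\log K)\big).
\]
Since $\eta$ is arbitrary, the proposition follows.
\end{proof}

\subsection{The construction}

Put $L=\int_0^1B^\theta d\theta=(B-1)/\ell$. We shall see that a density of
height $1$ with small limiting discrepancy must have a support of length at
least about $L$. The next proposition matches Proposition \ref{prop:lower}
using essentially no more room than this.

\begin{prop}\label{prop:upper}
There is a constant $C$, depending only on $B$, with the following property.
For all sufficiently small $\gep>0$ and all $K\ge K_0(\gep,B)$, there is an
infinitely differentiable, symmetric, unimodal density $f$, supported in an
interval of length $L+C\gep^{1/8}$, such that
\begin{equation}
1-\gep\le\sup f\le1,\qquad |f''|\le K,\qquad
\Delta_B(f)\le e^{-(1-9\gep)\kappa_BK}.
\end{equation}
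\end{prop}

\begin{proof}
In this proof big-Oh constants depend only on $B$. The notation $o(1)$ refers
to $K\to\infty$ with $\gep$ fixed, and is uniform in the polynomial $P$ which
appears below.

\medskip\noindent\emph{Step 1: The initial profile.} Let
\begin{equation}
M=\left\lfloor\frac{(1-4\gep)^2K}{2\ell\Lambda^2}\right\rfloor,\qquad
r=\left\lceil\frac{16}{\sqrt\gep}\right\rceil,\qquad R=rM,
\end{equation}
so that $R/K=O(\gep^{-1/2})$. Let $h=B^{-n}$, with $n\ge1$ an integer, be the
largest power of $B$ not exceeding $\gep^{7/8}$. Put
\begin{equation}
v_j=hB^{-j/R}\quad(0\le j<R),\qquad S=\{0,v_0,\dots,v_{R-1}\},\qquad
J=[B^{-1+2\gep},B^{-2\gep}].
\end{equation}
On $[0,1]$ define $w=\min(w_1,w_2,w_3)$, where
\begin{equation}
w_1(v)=K(1-v),\quad
w_2(v)=\frac{2\ell^2v^4}{(1-4\gep)^2}+\frac K2\dist(v,J),\quad
w_3(v)=K\dist(v,S).
\end{equation}
The first function produces the sharpest permissible peak. The second produces
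the bulk of the mass, spread evenly over most of $\T$. The third makes the
graph horizontal at the heights $v_j$, where we shall insert flat pieces.

For large $K$ the function $w$ is $K$-Lipschitz, its zero set is $S\cup\{1\}$,
and $w^{-1/2}$ is integrable. Let $f_0=f_w$, as in \eqref{eq:fw}. Inside its
support, away from the finitely many points where $w(f_0)=0$, we have
$f_0'=\pm\sqrt{2w(f_0)}$. So $f_0'$ is locally Lipschitz there, with
$|f_0''|\le K$ almost everywhere. At the exceptional points, and at the ends of
the support, $f_0'$ tends to $0$. Hence $f_0$ is differentiable on $\R$ with a
$K$-Lipschitz derivative, which vanishes wherever $f_0\in S$.

\medskip\noindent\emph{Step 2: Pointwise bounds.} Let $\rho$ and $\rho_i$
correspond to $w$ and $w_i$ as in \eqref{eq:rho}, and write $v=B^{-\theta}$.
Then $\rho_2\le\rho\le\rho_1+\rho_2+\rho_3$. Since $1-v\ge\ell\theta v$,
\begin{equation}\label{eq:rho1}
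\rho_1(\theta)\ \le\ \sqrt{2\ell/K}\;v^{3/2}\theta^{-1/2}.
\end{equation}
Next, $\rho_2\le1-4\gep$ everywhere, with equality on $[2\gep,1-2\gep]$. For
$\theta\notin[\gep,1-\gep]$, the distance from $v$ to $J$ is bounded below in
terms of $\gep$ and $B$. Therefore
\begin{equation}\label{eq:rho2}
(1-4\gep)\mathbf 1_{[2\gep,1-2\gep]}(\theta)\ \le\ \rho_2(\theta)\ \le\
(1-4\gep)\mathbf 1_{[\gep,1-\gep]}(\theta)+o(1)\,v^2,
\end{equation}
uniformly for $\theta\ge0$.

Let $\sigma(\theta)$ be the distance from $\theta$ to $R^{-1}\Z$. Every
non-zero element of $S$ is $B^{-\theta'}$ with $\theta'\in R^{-1}\Z$. Thus
$\dist(v,S)\ge v(1-B^{-\sigma(\theta)})\ge(1-1/B)v\sigma(\theta)$. If $v\ge Bh$
we have the better bound $\dist(v,S)=v-h\ge(1-1/B)v$. So
\begin{equation}\label{eq:rho3}
\rho_3(\theta)\ =\ O\Big(K^{-1/2}v^{3/2}
\big(1+\mathbf 1_{\{\theta>n-1\}}\,\sigma(\theta)^{-1/2}\big)\Big).
\end{equation}
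The integral of $\sigma^{-1/2}$ over each arc $I_k=[k/M,(k+1)/M]$ is
$2\sqrt{2R}/M$, and its integral over $\T$ is $2\sqrt{2R}$. By \eqref{eq:rho}
and the three bounds above, the support of $f_0$ has length at most
\begin{equation}\label{eq:length}
L+O\big(h^{1/2}\sqrt{R/K}\big)+o(1)\ =\ L+O(\gep^{3/16})+o(1).
\end{equation}
By \eqref{eq:rho2}, the measure $\nu=\nu_{f_0}$ has total mass at least
$(1-4\gep)^2\ge1-8\gep$.

\medskip\noindent\emph{Step 3: Testing against polynomials.} We claim that for
small $\gep$ and large $K$,
\begin{equation}\label{eq:claim}
\int P\,d\nu\ \le\ 1-\gep\qquad
\text{whenever }P\in\cP_M,\ P\ge0,\ \int P=1.
\end{equation}
The peak and the bulk can each contribute nearly $1$, so we must use the fact
that they occupy different parts of the circle. Choose an integer $d=d(\gep)$
such that $q(\theta)=\cos^{2d}(\pi\theta)$ is at most $\gep$ on
$[\gep,1-\gep]$. The function $(1-q(\theta))\theta^{-1/2}$ is bounded on
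$(0,1)$, and $Pq$ is a non-negative element of $\cP_{M+d}$. By \eqref{eq:rho1}
and Lemma \ref{lem:spike},
\begin{equation}
\int_0^\infty P\rho_1\,d\theta\ \le\
\Lambda\sqrt{\frac{2\ell(M+d)}{K}}\int Pq+o(1)\ =\ (1-4\gep)\int Pq+o(1).
\end{equation}
Since $q+\mathbf 1_{[\gep,1-\gep]}\le1+\gep$ on $[0,1]$, adding
\eqref{eq:rho2} gives
\begin{equation}
\int_0^\infty P\,(\rho_1+\rho_2)\,d\theta\ \le\ (1-4\gep)(1+\gep)+o(1)
\ \le\ 1-3\gep+o(1).
\end{equation}
By Lemma \ref{lem:arcs}, $\int P\sigma^{-1/2}\le8M\cdot2\sqrt{2R}/M=O(\sqrt R)$.
Summing \eqref{eq:rho3} over unit intervals, we obtain
\begin{equation}
\int_0^\infty P\rho_3\,d\theta\ =\ O\big(K^{-1/2}+h^{3/2}\sqrt{R/K}\big)
\ =\ O(\gep^{17/16})+o(1).
\end{equation}
We take $\gep$ so small that the term $O(\gep^{17/16})$ is at most $\gep$, and
then $K$ so large that the terms $o(1)$ total at most $\gep$. This proves
\eqref{eq:claim}.

\medskip\noindent\emph{Step 4: Adding the staircase.} By \eqref{eq:claim} and
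Lemma \ref{lem:complete}, there are $\lambda_j\ge0$ such that
\begin{equation}\label{eq:completed}
\nu+\sum_{j=0}^{R-1}\lambda_j\delta_{j/R}
\end{equation}
is a probability measure whose Fourier coefficients vanish for $0<|m|<M$.
Comparing total masses gives $\sum\lambda_j\le8\gep$.

For each $j$, cut the graph of $f_0$ at the two points of height $v_j$, and at
each of them insert a horizontal segment of length $\lambda_j/(2v_j)$. Call the
resulting symmetric unimodal function $f_1$. As $f_0'$ vanishes at the cuts,
$f_1$ still has a $K$-Lipschitz derivative. The two segments at height $v_j$
carry mass $\lambda_j$, and $-\log_Bv_j\equiv j/R\bmod1$. Hence $\nu_{f_1}$ is
the measure \eqref{eq:completed}, and in particular $f_1$ is a density. The
segments have total length at most $8\gep B/h=O(\gep^{1/8})$. With
\eqref{eq:length}, this shows that the support of $f_1$ has length at most
$L+O(\gep^{1/8})$ for large $K$.

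\medskip\noindent\emph{Step 5: Smoothing.} Let $f$ be the convolution of $f_1$
with an infinitely differentiable, symmetric, unimodal density supported in
$[-t,t]$. Then $f$ is symmetric and unimodal, $|f''|\le K$ and $\sup f\le1$. As
$t\to0$ with $K$ fixed, $f\to f_1$ uniformly, and the supports stay bounded.
The function $v\mapsto v\,e(-m\log_Bv)$ extends continuously to $v=0$, so
$\widehat{\nu_f}(m)\to\widehat{\nu_{f_1}}(m)=0$ for $0<m<M$. For small $t$ we
therefore have $\sup f\ge1-\gep$, the support has length at most
$L+O(\gep^{1/8})$, and \eqref{eq:product}, \eqref{eq:gamma} and \eqref{eq:disc}
give
\[
\Delta_B(f)\ \le\ \sum_{m\ge M}|\gamma_m|
\ =\ \exp\big(-(1-4\gep)^2\kappa_BK+O(\log K)\big).
\]
For large $K$ this is at most $e^{-(1-9\gep)\kappa_BK}$.
\end{proof}

\subsection{Rescaling}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
If $f$ has supremum $H$, then $\tilde f(x)=f(x/H)/H$ is a density with supremum
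$1$ and the same limiting discrepancy. The Lipschitz constant of the derivative
is divided by $H^3$. Proposition \ref{prop:lower} thus gives the lower bound in
\eqref{eq:scalefree}. For the upper bound, apply Proposition \ref{prop:upper}
with $(1-\gep)^3K$ in place of $K$, and let $\gep\to0$ after $K\to\infty$.

For \eqref{eq:main}, note that $c_B=\kappa_B/L^3$. Let $L_\gep=L+C\gep^{1/8}$,
and take the density of Proposition \ref{prop:upper} with $K/L_\gep^3$ in place
of $K$. Mapping its supporting interval affinely onto $[0,1]$ gives a member of
$\mathcal F_K$ with limiting discrepancy at most
$\exp(-(1-9\gep)\kappa_BK/L_\gep^3)$. This proves the upper bound. Both upper
bounds have been obtained with densities of the special kind named in the
theorem.

Suppose the lower bound in \eqref{eq:main} fails. Then for some $\eta>0$ there
are $f_K\in\mathcal F_K$, along a sequence $K\to\infty$, with
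\begin{equation}\label{eq:contra}
\Delta_B(f_K)\ \le\ e^{-(1+\eta)c_BK}.
\end{equation}
Let $H_K=\sup f_K$, and rescale $f_K$ to $\tilde f_K$ as above. By
\eqref{eq:product} and \eqref{eq:disc}, $\widehat{\nu_{\tilde f_K}}(m)\to0$ for
each $m\neq0$, so $\nu_{\tilde f_K}$ converges weakly to Lebesgue measure. Let
$\tilde X$ have density $\tilde f_K$, and put
$\Theta=-\log_B\tilde f_K(\tilde X)$. As $\Theta\ge0$, it is at least its
fractional part. As $\tilde f_K$ vanishes outside $[0,H_K]$,
\begin{equation}
H_K\ \ge\ |\{\tilde f_K>0\}|\ =\ \E B^\Theta\ \ge\
\int_{[0,1)}B^\theta\,d\nu_{\tilde f_K}(\theta)\ \longrightarrow\ L.
\end{equation}
Hence $\tilde f_K'$ is $(1+\eta/2)KL^{-3}$-Lipschitz for large $K$. Proposition
\ref{prop:lower} now gives $\Delta_B(f_K)\ge e^{-(1+\eta/2+o(1))c_BK}$, which
contradicts \eqref{eq:contra}.
\end{proof}

\begin{rek}\label{rek:Lambda}
Insert a factor $e^{-\eta x}$ in the definition of $Q$, integrate first in $x$,
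and let $\eta\to0$. This gives
\begin{equation}
Q(g)\ =\ \int_0^1\!\!\int_0^1g(s)\overline{g(t)}\,
\frac{1+i\sgn(s-t)}{2\sqrt{|s-t|}}\,ds\,dt,
\end{equation}
which is the description of $\Lambda$ in the introduction. We saw that
$\Lambda\le2$, and the choice $g(t)=e^{-2it}$ gives
\[
\Lambda\ \ge\ \int_0^1\frac{(1-t)(\cos2t+\sin2t)}{\sqrt t}\,dt\ =\ 1.585\ldots.
\]
We do not know a closed form for $\Lambda$.
\end{rek}

\appendix

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Let $T_N$ be the distance from $X_1$ to the nearest of $X_2,\dots,X_N$ on its
right, with $T_N=\infty$ if there is none. By the Lebesgue differentiation
theorem, for almost every $x$ and all $t>0$,
\begin{equation}
{\rm Prob}(NT_N>t\mid X_1=x)\ =\ \left(1-\int_x^{x+t/N}f(y)\,dy\right)^{N-1}
\ \longrightarrow\ e^{-tf(x)}.
\end{equation}
Thus $NT_N$ converges in distribution to $\zeta/f(X)$. Fix $m\in\Z$ and let
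\begin{equation}
A_N\ =\ \sum_{i=1}^{N-1}e\big(m\log_B(N(X_{i+1:N}-X_{i:N}))\big),
\end{equation}
where a zero difference, which has probability $0$, contributes nothing. By
symmetry, $\E A_N/N$ is the expectation of $e(m\log_B(NT_N))$ over the event
$T_N<\infty$. It therefore tends to $\widehat{\mu_f}(m)$.

Deleting or inserting a point affects at most three terms of the sum, so moving
one point changes $A_N$ by at most $6$. By the bounded differences inequality
\cite{McD}, the real and imaginary parts of $A_N-\E A_N$ each exceed $\eta N$
in absolute value with probability at most $2e^{-\eta^2N/18}$. The
Borel--Cantelli lemma shows that, with probability $1$,
$A_N/N\to\widehat{\mu_f}(m)$ for all $m$.

Hence the empirical distribution of $\log_B(N(X_{i+1:N}-X_{i:N}))\bmod1$
converges weakly to $\mu_f$. As $\mu_f$ has no atoms, the convergence is
uniform over arcs. Removing the factor $N$ rotates the empirical distribution
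and leaves its discrepancy unchanged, which proves the first claim. For the
second, no $\gamma_m$ vanishes, so by \eqref{eq:product} the measure $\mu_f$ is
uniform if and only if $\nu_f$ is. \hfill$\Box$

\section{Trigonometric polynomials}\label{app:trig}

We use two classical facts (see \cite{Zy}). The Fej\'er--Riesz theorem states
that a non-negative $P\in\cP_M$ equals $|\sum_{j=0}^{M-1}c_je(j\theta)|^2$ for
some $c_j\in\mathbb C$. Bernstein's inequality states that
$\int|P'|\le2\pi M\int|P|$ for all $P\in\cP_M$. As before,
$I_k=[k/M,(k+1)/M]$ for $0\le k<M$.

\begin{lem}\label{lem:arcs}
If $P\in\cP_M$, then $\sum_k\max_{I_k}|P|\le8M\int|P|$.
\end{lem}

\begin{proof}
We have $\max_{I_k}|P|\le M\int_{I_k}|P|+\int_{I_k}|P'|$. Sum over $k$, and use
Bernstein's inequality and $1+2\pi<8$.
\end{proof}

The next lemma bounds the norm of a Toeplitz matrix whose symbol has a
one-sided power singularity. That such norms are governed by an integral
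operator is known; see B\"ottcher and Virtanen \cite{BV}. We prove the case we
need directly.

\begin{lem}\label{lem:spike}
If $P\in\cP_M$ is non-negative, then
\begin{equation}
\int_0^1\frac{P(\theta)}{\sqrt\theta}\,d\theta\ \le\ \big(\Lambda\sqrt M+O(1)\big)\int P,
\end{equation}
with an absolute implied constant.
\end{lem}

\begin{proof}
Write $P=|\sum c_je(j\theta)|^2$, and let $g=c_j$ on the interior of $I_j$.
Then $\|g\|_2^2=M^{-1}\int P$, and direct integration gives
\[
|G(M\theta)|^2\ =\ M^{-2}P(\theta)s(\theta),\qquad
s(\theta)=\left(\frac{\sin\pi\theta}{\pi\theta}\right)^2.
\]
Consequently
\[
\int_0^\infty\frac{P(\theta)s(\theta)}{\sqrt\theta}\,d\theta
\ =\ M^{3/2}Q(g)\ \le\ \Lambda\sqrt M\int P.
\]
The lemma follows because $(1-s(\theta))\theta^{-1/2}$ is bounded on $(0,1)$.
\end{proof}

By the theorem of Carath\'eodory and Toeplitz, a linear functional on $\cP_M$
which is non-negative on non-negative polynomials is represented by a positive
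measure. Our construction needs this measure to lie on a grid fixed in advance,
whose size is a bounded multiple of $M$.

\begin{lem}\label{lem:complete}
Let $0<\gep<1$, let $r\ge16/\sqrt\gep$ be an integer, and let $R=rM$. Suppose
$\nu$ is a positive measure on $\T$ with $\int P\,d\nu\le(1-\gep)\int P$ for
all non-negative $P\in\cP_M$. Then there are
$\lambda_0,\dots,\lambda_{R-1}\ge0$ such that
\begin{equation}
\int P\,d\nu+\sum_{j=0}^{R-1}\lambda_jP(j/R)\ =\ \int P
\qquad\text{for all }P\in\cP_M.
\end{equation}
\end{lem}

\begin{proof}
Put $\mathcal L(P)=\int P-\int P\,d\nu$. By Farkas' lemma, it suffices to show
that $\mathcal L(P)\ge0$ whenever $P\in\cP_M$ is non-negative at all the points
$j/R$. For such a $P$, let $m_k=\max_{I_k}|P''|$. Each $I_k$ is a union of $r$
cells of the grid, so comparison with the linear interpolant shows that
$P\ge-m_k/(8R^2)$ on $I_k$.

The Fej\'er kernel $F(\theta)=M^{-1}(\sin\pi M\theta/\sin\pi\theta)^2$ is a
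non-negative element of $\cP_M$ with integral $1$. It is at least
$4M/\pi^2\ge M/3$ for $|\theta|\le1/(2M)$. With $\theta_k$ the midpoint of
$I_k$, set
\[
V(\theta)\ =\ \frac{3}{8R^2M}\sum_{k=0}^{M-1}m_kF(\theta-\theta_k).
\]
Then $V$ and $P+V$ are non-negative elements of $\cP_M$. By Lemma
\ref{lem:arcs} applied to $P''$, and two applications of Bernstein's
inequality,
\[
\int V\ \le\ \frac{3}{8R^2M}\cdot8M\,(2\pi M)^2\int|P|
\ =\ \frac{12\pi^2}{r^2}\int|P|\ \le\ \frac\gep2\int|P|.
\]
We have $\mathcal L(V)\le\int V$ and $\mathcal L(P+V)\ge\gep\int(P+V)$. Also
$P+V\ge|P|-V$, since $P+V$ and $V$ are non-negative. Therefore
\[
\mathcal L(P)\ =\ \mathcal L(P+V)-\mathcal L(V)
\ \ge\ \gep\int|P|-(1+\gep)\int V\ \ge\ 0.\qedhere
\]
\end{proof}

\begin{thebibliography}{McD}

\bibitem[Ben]{Ben} F. Benford, \emph{The law of anomalous numbers}, Proc. Amer.
Philos. Soc. \textbf{78} (1938), 551--572.

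\bibitem[BH]{BH} A. Berger and T. P. Hill, \emph{An Introduction to Benford's
Law}, Princeton University Press, 2015.

\bibitem[BT]{BT} A. Berger and I. Twelves, \emph{On the significands of uniform
random variables}, J. Appl. Probab. \textbf{55} (2018), 353--367.

\bibitem[Ber]{Ber} J. Bertoin, \emph{L\'evy Processes}, Cambridge University
Press, 1996.

\bibitem[Bo]{Bo} C. Borell, \emph{Convex set functions in $d$-space}, Period.
Math. Hungar. \textbf{6} (1975), 111--136.

\bibitem[BV]{BV} A. B\"ottcher and J. Virtanen, \emph{Norms of Toeplitz
matrices with Fisher--Hartwig symbols}, SIAM J. Matrix Anal. Appl. \textbf{29}
(2007), 660--671.

\bibitem[DL]{DL} L. D\"umbgen and C. Leuenberger, \emph{Explicit bounds for the
approximation error in Benford's law}, Electron. Commun. Probab. \textbf{13}
(2008), 99--112.

\bibitem[EL]{EL} H.-A. Engel and C. Leuenberger, \emph{Benford's law for
exponential random variables}, Statist. Probab. Lett. \textbf{63} (2003),
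361--365.

\bibitem[Fe]{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol. II, second edition, Wiley, 1971.

\bibitem[FLM]{FLM} M. Fradelizi, J. Li and M. Madiman, \emph{Concentration of
information content for convex measures}, arXiv:1512.01490.

\bibitem[Gl]{Gl} G. Glaeser, \emph{Racine carr\'ee d'une fonction
diff\'erentiable}, Ann. Inst. Fourier \textbf{13} (1963), 203--210.

\bibitem[McD]{McD} C. McDiarmid, \emph{On the method of bounded differences},
in Surveys in Combinatorics, 1989, Cambridge University Press, 148--188.

\bibitem[MN]{MN} S. J. Miller and M. J. Nigrini, \emph{Order statistics and
Benford's law}, Int. J. Math. Math. Sci. (2008), Art. ID 382948;
arXiv:math/0601344.

\bibitem[NM]{NM} M. J. Nigrini and S. J. Miller, \emph{Data diagnostics using
second-order tests of Benford's law}, Auditing: A Journal of Practice \& Theory
\textbf{28} (2009), 305--324.

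\bibitem[Py]{Py} R. Pyke, \emph{Spacings}, J. Roy. Statist. Soc. Ser. B
\textbf{27} (1965), 395--449.

\bibitem[Zy]{Zy} A. Zygmund, \emph{Trigonometric Series}, third edition,
Cambridge University Press, 2002.

\end{thebibliography}

\end{document}
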